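\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{L-Estimation in Tobit Models with Endogeneity when the Error Distribution Has Gaps}
\author{Claude}
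\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear combination of order statistics with a continuous trimmed weight function is asymptotically normal whatever the parent distribution. This article asks whether the two-stage L-estimator of the Tobit model has the same property. Under weak dependence, we prove that it is $\sqrt n$-consistent for every error distribution, and we find its limit law whenever the error quantile function has no singular continuous part. Each gap in the support of the errors adds a term determined by a Gaussian optimization problem. For regressors with convex support, censoring makes this term non-normal in every dimension. With one regressor, or with regressors of full support, it also creates an asymptotic bias of order $n^{-1/2}$. A one-sided perturbation of the responses restores asymptotic normality for all error distributions.
\end{abstract}

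\section{Introduction and Literature Review}

We study L-estimators in the semiparametric Tobit model when no smoothness is required of the error distribution. In the linear model, L-estimators are weighted integrals of the regression quantiles of Koenker and Bassett \cite{KB}. Their asymptotic normality is established in \cite{KP} and \cite{GJ}; see \cite{HK} for a recent account. Powell \cite{Powell} extended regression quantiles to censored responses, and Chernozhukov, Fern\'andez-Val and Kowalski \cite{CFK} combined them with a control function in the tradition of \cite{SB}. Shukla, Dhar and Shalabh \cite{SDS} brought these lines together. They integrate the two-stage censored quantile process against a weight function and obtain a normal limit under weak dependence (see also the survey \cite{Survey}). Their model is
\begin{equation}\label{model0}
y_i=\max\{0,\ \tilde x_i^\top\alpha_0+w_i\gamma_0+\epsilon_i\},\qquad i=1,\dots,n,
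\end{equation}
where $\tilde x_i$ is exogenous with first component $1$, and the scalar $w_i$ is endogenous.

All of these limit theorems assume a positive density. This assumption fails in some of the situations for which robust estimators are intended. If a fraction of the errors forms a detached cluster, because of gross outliers or an unobserved second type of household, then their support has a gap, although their distribution function may be infinitely differentiable. Discrete errors are the extreme case. We ask how the estimator of \cite{SDS} behaves for such errors.

\subsection{Background on L-Functionals}

Without covariates, gaps are harmless. Let $q$ and $q_n$ be the population and sample quantile functions of an i.i.d.\ sample, and let $J$ be continuous and vanish near $0$ and $1$. Stigler \cite{St74} showed that
\[
\sqrt n\int_0^1\{q_n(\tau)-q(\tau)\}J(\tau)\,d\tau
\]
is asymptotically normal with mean zero for every distribution. At a jump of $q$, the sample quantile is wrong by roughly the whole jump on a short interval of levels. The signed length of that interval is a centred sample proportion, so its contribution is still asymptotically linear. Normality can be lost if $J$ jumps at the same level \cite{St73}. Integration is essential here: Beare and Kaji \cite{BK} prove that the quantile process itself can converge in $L^1$ only if $q$ is locally absolutely continuous.

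With covariates, Knight \cite{Knight} and El Bantli \cite{EB} obtain non-normal limits for one uncensored regression quantile when the error distribution is irregular at that quantile. Such results do not determine the behaviour of the integral over levels. We know of no published limit theory for L-estimators in censored regression when $q$ is discontinuous.

\subsection{Our Contribution}

We show that the rate in Stigler's theorem carries over to the Tobit model and that the normal limit does not.
\begin{enumerate}
\item The L-estimator is $\sqrt n$-consistent for every error distribution (Theorem \ref{t:rate}).
\item Its limit law is obtained for every $q$ without a singular continuous part (Theorem \ref{t:limit}). Atoms, zeros of the density and infinitely many gaps are allowed. Without this restriction a limit need not exist (Example \ref{e:sing}).
\item If the regressors have convex support and censoring is present, a single gap rules out asymptotic normality for an open dense set of continuous weight functions (Theorem \ref{t:normal}). With one regressor, or with regressors of full support, it does so for every nonnegative weight function that is positive at the gap, and the limit has a nonzero mean (Theorem \ref{t:bias}). Both statements are false without censoring (Example \ref{e:unc}).
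\item Subtracting exponential noise from the responses, and censoring again, restores a centred normal limit for every error distribution (Corollary \ref{c:jitter}).
\end{enumerate}

\subsection{Challenges}

At the level of a gap, Powell's population criterion is minimized on a whole set, often of full dimension, and no Bahadur representation is available. Over a range of levels of width $O_p(n^{-1/2})$ the estimator crosses this set along a random path, so that this range matters as much as all other levels together. Censoring makes the criterion non-convex and makes the path depend on an infinite-dimensional Gaussian process. Finally, a nonlinear function of a Gaussian process can be normally distributed, so non-normality needs an argument of its own.

\subsection{Outline of the Paper}

Section \ref{s:method} defines the estimator, and Section \ref{s:main} contains the assumptions and results. Section \ref{s:ex} works out three examples, and Section \ref{s:concl} concludes. The proofs are collected in the Appendix.

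\medskip
\noindent\textbf{Notations:}
\begin{itemize}
\item $t_+=\max(0,t)$, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis of $\R^d$.
\item $\G_nf=n^{-1/2}\sum_{i\le n}\{f(x_i,\varepsilon_i)-\E f\}$, and $\Rightarrow$ denotes weak convergence.
\item A normal law may have any mean and a singular covariance matrix.
\item $C$ is a finite non-random constant that may change from line to line.
\end{itemize}

\section{Methodology}\label{s:method}

\subsection{The IV Estimation Technique}

As in \cite{SDS}, there is one excluded instrument $z_{1,i}$. With $z_i=(z_{1,i},\tilde x_i^\top)^\top$,
\[
w_i=z_i^\top\delta_0+\vartheta_i,\qquad \epsilon_i=\rho_{10}\vartheta_i+\varepsilon_i,
\]
where $\E[z_i\vartheta_i]=0$ and the coefficient of $z_{1,i}$ is nonzero. Put $x_i=(\tilde x_i^\top,w_i,\vartheta_i)^\top\in\R^d$ and $\beta_0=(\alpha_0^\top,\gamma_0,\rho_{10})^\top$. Then \eqref{model0} becomes
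\begin{equation}\label{model}
y_i=(s_i+\varepsilon_i)_+,\qquad s_i=x_i^\top\beta_0 .
\end{equation}
Let $\hat\delta_n$ be the least squares estimator, and let $\hat x_i$ be $x_i$ with $\vartheta_i$ replaced by $w_i-z_i^\top\hat\delta_n$. Solving the first-stage equation for $z_{1,i}$ gives $z_i=\Gamma x_i$ for a fixed matrix $\Gamma$ of full row rank. Hence the first stage amounts to an exact change of parameter:
\begin{equation}\label{repar}
\hat x_i^\top\beta=x_i^\top U_n\beta,\qquad U_n=\mathrm{Id}-\Gamma^\top(\hat\delta_n-\delta_0)e_d^\top .
\end{equation}
All results also cover the exogenous model, in which \eqref{model} holds with an observed $x_i\in\R^d$ whose first component is $1$. In that case $\hat x_i=x_i$, $U_n=\mathrm{Id}$, and the first-stage terms are omitted.

\subsection{The Class of L-estimators}

Fix $\T=[\tau_*,\tau^*]\subset(0,1)$, a compact interval $I\subset(\tau_*,\tau^*)$ and a compact set $\B\subset\R^d$. With $\rho_\tau(t)=t\{\tau-\one(t\le0)\}$, Powell's criterion is
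\[
S_n(\beta,\tau)=\frac1n\sum_{i=1}^n\rho_\tau\big(y_i-(\hat x_i^\top\beta)_+\big).
\]
Let $\hat\beta_n(\tau)\in\B$ be any jointly measurable, possibly randomized, choice satisfying
\begin{equation}\label{est}
S_n(\hat\beta_n(\tau),\tau)\le\min_{\beta\in\B}S_n(\beta,\tau)+\kappa_n\quad(\tau\in\T),\qquad n\kappa_n\to0 ,
\end{equation}
for constants $\kappa_n\ge0$. Let $F$ be the distribution function of $\varepsilon_i$ and $q(\tau)=\inf\{t:F(t)\ge\tau\}$. Write $\beta^t=\beta_0+te_1$ and $\beta_0(\tau)=\beta^{q(\tau)}$. For a bounded measurable $J$ that vanishes outside $I$, the L-estimator and its target are
\[
\LL_n=\int_I\hat\beta_n(\tau)J(\tau)\,d\tau,\qquad \LL_0=\int_I\beta_0(\tau)J(\tau)\,d\tau .
\]

The discontinuity points $\tau_1,\tau_2,\dots$ of $q$ in $(\tau_*,\tau^*)$ are called \emph{gap levels}. The $k$th \emph{gap} is the interval $(a_k,b_k)=(q(\tau_k),q(\tau_k+))$, to which $F$ gives no mass. On $(\tau_*,\tau^*)$ the measure $dq$ has the Lebesgue decomposition
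\begin{equation}\label{leb}
dq=q'(\tau)\,d\tau+\sum_k(b_k-a_k)\,\mathrm{Dirac}_{\tau_k}+\mu_{sc},
\end{equation}
with $\mu_{sc}$ singular continuous. The coefficient vectors that give a conditional $\tau$-quantile in the range allowed by $F$ form the closed set
\[
K(\tau)=\big\{\beta\in\R^d:\ (s+q(\tau))_+\le(x^\top\beta)_+\le(s+q(\tau+))_+\ \text{a.s.}\big\}.
\]
We write $K_k=K(\tau_k)$. This set contains $\beta_k^-=\beta^{a_k}$ and $\beta_k^+=\beta^{b_k}$.

\section{Main Results}\label{s:main}

\subsection{Root-$n$ Consistency of $\LL_n$}

\begin{assumption}\label{a:dep}
The sequence $(x_i,\varepsilon_i)$ is strictly stationary and absolutely regular with mixing coefficients $O(j^{-r_1})$, and $\E|x_1|^{2r}<\infty$, where $r>2$ and $r_1>r/(r-2)$. Moreover, $\varepsilon_1$ is independent of $x_1$.
\end{assumption}

\begin{assumption}\label{a:id}
Let $A(\tau)=\E[\one(s+q(\tau)>0)xx^\top]$. The matrix $A(\tau_*)$ is positive definite, and $K(\tau)$ lies in the interior of $\B$ for every $\tau\in\T$.
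\end{assumption}

\begin{remark}
Assumption \ref{a:id} consists of Powell's rank condition and the usual interior point condition. The dependence condition in \cite{SDS} is stated in terms of strong mixing. We use the stronger notion of absolute regularity because it is the hypothesis of the functional central limit theorem of \cite{AY}. No moment or smoothness condition is placed on $F$.
\end{remark}

The first theorem shows that the parametric rate does not depend on any regularity of $F$.

\begin{theorem}\label{t:rate}
Under Assumptions \ref{a:dep} and \ref{a:id},
\[
\int_\T|\hat\beta_n(\tau)-\beta_0(\tau)|\,d\tau=O_p(n^{-1/2}).
\]
In particular, $\LL_n-\LL_0=O_p(n^{-1/2})$.
\end{theorem}
\begin{proof}The proof is in Appendix \ref{B2}.\end{proof}

\subsection{Asymptotic Distribution of $\LL_n$}

\begin{assumption}\label{a:J}
The weight function $J$ is continuous at every gap level.
\end{assumption}

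\begin{assumption}\label{a:nd}
For each $k$ there is $c_k>0$ such that, whenever $\E|g(x)|^r<\infty$,
\[
\lim_{n\to\infty}\Var\Big(n^{-1/2}\sum_{i=1}^ng(x_i)\{\tau_k-\one(\varepsilon_i\le a_k)\}\Big)\ge c_k\Var g(x).
\]
\end{assumption}

\begin{remark}
Assumption \ref{a:J} is the continuity requirement of Stigler's theorem at the jumps of $q$. Assumption \ref{a:nd} holds with $c_k=\tau_k(1-\tau_k)$ if each $\varepsilon_i$ is independent of $x_i$ and the past, since the summands are then uncorrelated. It also holds with this constant if the $x_i$ are i.i.d.\ and independent of a serially dependent error sequence, as is seen by splitting $g$ into $g-\E g$ and $\E g$.
\end{remark}

Let $\G$ be the centred Gaussian limit of $\G_n$, specified in Appendix \ref{B1}. Define
\begin{align*}
Z(\tau)&=\G\big[x\,\one(s+q(\tau)>0)\{\tau-\one(\varepsilon\le q(\tau))\}\big], & \xi&=(\E zz^\top)^{-1}\G[z\vartheta],\\
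W_k(\beta)&=\G\big[(x^\top\beta)_+\{\tau_k-\one(\varepsilon\le a_k)\}\big], & m(\beta)&=\E(x^\top\beta)_+ .
\end{align*}
At the level $\tau_k+u/\sqrt n$, the estimator will be shown to behave like
\begin{equation}\label{path}
\beta_k(u)=\underset{\beta\in K_k}{\arg\max}\ \{u\,m(\beta)+W_k(\beta)\}.
\end{equation}
That Gaussian noise selects among tied population optima is a familiar principle of stochastic programming \cite{Shapiro}. Here the selection moves from $\beta_k^-$ to $\beta_k^+$ as $u$ increases, and the L-estimator records the whole passage through
\begin{equation}\label{Xi}
\Xi_k=\int_{-\infty}^0\{\beta_k(u)-\beta_k^-\}\,du+\int_0^\infty\{\beta_k(u)-\beta_k^+\}\,du .
\end{equation}
By Lemma \ref{l:gap}, almost surely each $\Xi_k$ is well defined and $\sum_k|\Xi_k|<\infty$.

\begin{theorem}\label{t:limit}
Under Assumptions \ref{a:dep}--\ref{a:nd}, if $\mu_{sc}(I)=0$, then $\sqrt n(\LL_n-\LL_0)\Rightarrow Y(J)$, where
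\begin{equation}\label{Y}
Y(J)=\int_IJ(\tau)q'(\tau)A(\tau)^{-1}Z(\tau)\,d\tau+\rho_{10}\Big(\int_IJ\Big)\Gamma^\top\xi+\sum_kJ(\tau_k)\,\Xi_k .
\end{equation}
\end{theorem}
\begin{proof}The proof is in Appendix \ref{B3}.\end{proof}

\begin{remark}
The first two terms of \eqref{Y} are jointly normal and centred. They are the second-stage and first-stage contributions that arise under a smooth positive density, with $q'$ in place of the reciprocal of the density. Thus absolute continuity of $q$ already suffices for asymptotic normality.
\end{remark}

\subsection{Failure of Asymptotic Normality}

\begin{assumption}\label{a:cens}
The support $\X$ of $x$ is convex, and $\PP(s+q(\tau^*)<0)>0$.
\end{assumption}

The second condition says that some conditional quantiles are censored at every level in $\T$. The support may be bounded or unbounded, and $x$ need not have a density. Let $\mathcal J$ be the space of continuous weight functions that vanish outside $I$, with the supremum norm. The next theorem is the main result.

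\begin{theorem}\label{t:normal}
Let Assumptions \ref{a:dep}, \ref{a:id}, \ref{a:nd} and \ref{a:cens} hold.
\begin{enumerate}
\item[(i)] None of the vectors $\Xi_k$ is normally distributed.
\item[(ii)] If the interior of $I$ contains a gap level, then the set of $J\in\mathcal J$ for which $\sqrt n(\LL_n-\LL_0)$ has a normal limit is nowhere dense in $\mathcal J$. No condition on $\mu_{sc}$ is needed.
\item[(iii)] If $\mu_{sc}(I)=0$, then $\sqrt n(\LL_n-\LL_0)$ has a normal limit for all $J\in\mathcal J$ if and only if the interior of $I$ contains no gap level.
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in Appendix \ref{B4}.\end{proof}

For two standard kinds of design there are no exceptional nonnegative weights, and the direction of the error can be identified. Let $\bar s\le\infty$ be the supremum of $x^\top\beta_0$ over $\X$.

\begin{theorem}\label{t:bias}
Let Assumptions \ref{a:dep}--\ref{a:cens} hold, with $\mu_{sc}(I)=0$. Suppose that $d=2$ or that $\X=\{1\}\times\R^{d-1}$. Let $x^*$ be the point of $\X$ at which $\bar s$ is attained if $\bar s<\infty$, and let $x^*=e_1$ otherwise. If $J\ge0$ and $J(\tau_k)>0$ for some $k$, then $x^{*\top}Y(J)$ is not normal and
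\[
\E\big[x^{*\top}Y(J)\big]>0 .
\]
When $\bar s<\infty$, the contribution of a gap is the maximum of a Gaussian process:
\begin{equation}\label{maxformula}
x^{*\top}\Xi_k=(b_k-a_k)\max_{a_k\le t\le b_k}\frac{W_k(\beta^t)}{m(\beta^t)} .
\end{equation}
\end{theorem}
\begin{proof}The proof is in Appendix \ref{B4}.\end{proof}

\begin{remark}
Theorem \ref{t:bias} includes the trimmed mean, provided that the trimming levels are not gap levels. The bias has the same order as the standard error, so no choice of covariance estimator yields a standard normal limit by consistent rescaling. When $\X=\{1\}\times\R^{d-1}$, each $\Xi_k$ is a multiple of $e_1$ and only the intercept is affected. When $\X$ is bounded and $d\ge3$, the set $K_k$ has interior points, and the proof of Theorem \ref{t:normal} shows that a linear combination of the slope components of $\Xi_k$ has an atom at zero without being degenerate.
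\end{remark}

\subsection{Restoring Asymptotic Normality}

Adding noise to discrete responses is a known device in quantile regression \cite{MSS}. In a Tobit model the latent response is not available, but noise of one sign can still be applied, since $(t_+-v)_+=(t-v)_+$ for $v\ge0$.

\begin{corollary}\label{c:jitter}
Let $V_i$ be i.i.d.\ exponential variables with any fixed mean, independent of the data, and compute $\LL_n$ from the responses $(y_i-V_i)_+$. Suppose that Assumption \ref{a:dep} holds, and that Assumption \ref{a:id} holds for the errors $\varepsilon_i-V_i$. Define $\LL_0$ with these errors, which changes only its intercept. Then, for every $F$, the limit law of $\sqrt n(\LL_n-\LL_0)$ is normal with mean zero.
\end{corollary}
\begin{proof}The proof is in Appendix \ref{B5}.\end{proof}

\section{Examples}\label{s:ex}

The examples concern the exogenous model with i.i.d.\ observations and $x=(1,X^\top)^\top$.

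\begin{example}[Two-point errors]\label{e:two}
Let $X$ be uniform on $[-1,1]$ and $y=(X+\varepsilon)_+$, where $\varepsilon=\pm1/2$ with equal probabilities. The only gap level is $1/2$. For $|t|\le1/2$ we have $m(\beta^t)=(1+t)^2/4$. Comparison of covariances shows that $W_1(\beta^t)$ has the law of the process $8^{-1/2}\int_0^{1+t}B(v)\,dv$, where $B$ is a standard Brownian motion. By \eqref{maxformula}, the sum of the intercept and the slope satisfies
\[
\sqrt n\,(1,1)(\LL_n-\LL_0)\Rightarrow \sqrt2\,J(1/2)\max_{1/2\le l\le3/2}\ \frac1{l^2}\int_0^lB(v)\,dv .
\]
For $J(1/2)=1$, the two endpoints $l=1/2$ and $l=3/2$ alone show that the mean of the limit is at least $\{8/(27\pi)\}^{1/2}>0.3$, although the errors and the regressor are symmetric.
\end{example}

\begin{example}[No censoring]\label{e:unc}
Suppose that $\E X=0$, that the support of $X$ is the unit ball of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and that $s+q(\tau_*)>0$ on $\X$. Then
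\[
K_k=\beta_k^-+(b_k-a_k)\{(t,\theta):\|\theta\|_*\le\min(t,1-t)\}.
\]
Write $Z(\tau_k)=(Z_1,Z_2)$ with $Z_1$ scalar. Problem \eqref{path} is to maximize $(u+Z_1)t+\theta^\top Z_2$. The solution is $\frac12(1,\nabla\|Z_2\|)$ if $|u+Z_1|<\|Z_2\|$. It is $(0,0)$ to the left of this range of $u$, and $(1,0)$ to the right. Hence
\[
\Xi_k=(b_k-a_k)\big(Z_1,\ \|Z_2\|\,\nabla\|Z_2\|\big).
\]
This vector has mean zero, and it is normal if the support of $X$ is an interval or an ellipsoid. Thus the censoring condition in Assumption \ref{a:cens} cannot be removed in any dimension.
\end{example}

\begin{example}[No limit law]\label{e:sing}
In Example \ref{e:unc}, take $X$ uniform on $[-1,1]$, $\beta_0=(1,0)^\top$, $\B=[-3,3]^2$ and a nonzero $J\in\mathcal J$ with $J\ge0$. Let $\mathcal Q$ be the compact space of quantile functions with values in $[0,1]$, under the $L^1$ metric. Fix a rule for choosing exact minimizers, and let $P_n(q)$ be the law of the slope component of $\sqrt n(\LL_n-\LL_0)$. The function
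\[
\sigma^2(q)=\iint J(t)J(v)\{\min(t,v)-tv\}\,dq(t)\,dq(v)
\]
is continuous on $\mathcal Q$ and positive on an open dense set. Here $A(\tau)^{-1}=\operatorname{diag}(1,3)$, whereas $\Xi_k=(b_k-a_k)Z(\tau_k)$. By Theorem \ref{t:limit}, $P_n(q)\Rightarrow N(0,3\sigma^2(q))$ if $q$ is absolutely continuous, and $P_n(q)\Rightarrow N(0,\sigma^2(q)/3)$ if $q$ is a step function.

These limits persist if $q$ is replaced by any $\tilde q_n$ with $\|\tilde q_n-q\|_1\le n^{-3}$. Indeed, generate both error samples from the same uniform variables. By Markov's inequality, with probability at least $1-1/n$ the two criteria differ uniformly by at most $n^{-2}$. The minimizers for $\tilde q_n$ then satisfy \eqref{est} for $q$ with $\kappa_n=2n^{-2}$.

Fix $j$, and consider the set of $q$ for which $P_n(q)$ is within L\'evy distance $1/j$ of $N(0,3\sigma^2(q))$ for some $n\ge j$. It contains a neighbourhood of every absolutely continuous $q$, so it has dense interior. The same holds for $N(0,\sigma^2(q)/3)$, using step functions. By Baire's theorem, for a residual set of $q$ the sequence $P_n(q)$ has two different limit points. Hence the condition on $\mu_{sc}$ in Theorem \ref{t:limit} cannot be dropped.
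\end{example}

\section{Conclusions}\label{s:concl}

The Tobit L-estimator keeps the rate $\sqrt n$ for every error distribution. Its asymptotic normality is less robust: under censoring, a gap in the support of the errors produces a non-normal term, and can produce a first-order bias, however smooth the weight function is. The one-sided perturbation in Corollary \ref{c:jitter} removes both effects.

Three questions are not settled here. For general convex supports, Theorem \ref{t:normal} leaves a nowhere dense set of weights undecided. We have not characterized the singular continuous quantile functions for which a limit exists. Finally, with several excluded instruments the identity \eqref{repar} fails, and the first stage would need a separate analysis.

\section{Appendix}

\subsection{Auxiliary Results and Reduction to Sample Paths}\label{B1}

We use three published results.

\begin{theorem}[Theorem 2.1 of \cite{AY}]\label{t:AY}
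Let $\mathcal F$ be a measurable VC-subgraph class with an envelope in $L^r$, $r>2$. If the absolute regularity coefficients of a stationary sequence are $o\big(j^{-r/(r-2)}(\log j)^{-2(r-1)/(r-2)}\big)$, then $\G_n\Rightarrow\G$ in $\ell^\infty(\mathcal F)$. The limit is a tight centred Gaussian process with the long-run covariance, and its paths are bounded and uniformly $L^2$-continuous.
\end{theorem}

\begin{lemma}[Lemma 2.6 of \cite{KimP}]\label{l:KP}
A Gaussian process with continuous paths on a compact metric space, whose increments between distinct points all have positive variance, has a unique maximizer almost surely.
\end{lemma}

\begin{lemma}[Lemma 5.1 of \cite{VZ}]\label{l:VZ}
The support of a centred Gaussian element of a separable Banach space is the closure of its reproducing kernel Hilbert space.
\end{lemma}

Let $\mathcal F$ consist of the coordinates of $z\vartheta$, of $x\one(x^\top\beta>0)$ and of $x\one(x^\top\beta>0,\ s+\varepsilon\le x^\top\tilde\beta)$, for $\beta,\tilde\beta\in\R^d$. Intersections of two half-spaces form a VC class, so Theorem \ref{t:AY} applies. Together with the ergodic theorem, it gives $(\G_n,\sqrt n(\hat\delta_n-\delta_0))\Rightarrow(\G,\xi)$.

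By the almost sure representation theorem \cite[Theorem 1.10.4 and Addendum 1.10.5]{VW}, we may compose the $n$th sample, and all statistics computed from it, with a measure-preserving map so that this convergence holds almost surely. We do so, and argue along a fixed sample path for large $n$. In particular $U_n\to\mathrm{Id}$, so every compact subset of the interior of $\B$ eventually lies in $U_n\B$. This applies to each $K_k$ and to the segment $\{\beta^t:q(\tau_*)\le t\le q(\tau^*)\}$.

Define
\[
Z_n(\beta,\tilde\beta,\tau)=\G_n\big[x\one(x^\top\beta>0)\{\tau-\one(s+\varepsilon\le x^\top\tilde\beta)\}\big],
\]
and let $Z(\beta,\tilde\beta,\tau)$ be its uniform limit. The versions meant in Section \ref{s:main} are $Z(\tau)=Z(\beta_0(\tau),\beta_0(\tau),\tau)$ and $W_k(\beta)=\beta^\top Z(\beta,\beta_k^-,\tau_k)$. Put $R=2\sqrt d\sup_{\mathcal F}|\G|$. Then $R$ has moments of all orders, $|Z|\le R$, $|\xi|\le CR$, and eventually $|Z_n|\le R+1$.

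Next let
\[
g_{\beta,\tau}=\rho_\tau(y)-\rho_\tau\big(y-(x^\top\beta)_+\big)=\int_0^{x^\top\beta}\one(v>0)\{\tau-\one(s+\varepsilon\le v)\}\,dv,
\]
and $\nu_n(\beta,\tau)=\G_ng_{\beta,\tau}$. With $\beta_{[t]}=\beta+t(\tilde\beta-\beta)$, a change of variable and Fubini's theorem give
\begin{align}
\nu_n(\tilde\beta,\tau)-\nu_n(\beta,\tau)&=(\tilde\beta-\beta)^\top\int_0^1Z_n(\beta_{[t]},\beta_{[t]},\tau)\,dt,\label{ftc1}\\
W_k(\tilde\beta)-W_k(\beta)&=(\tilde\beta-\beta)^\top\int_0^1Z(\beta_{[t]},\beta_k^-,\tau_k)\,dt,\label{ftc2}
\end{align}
where \eqref{ftc2} is the limit of its empirical counterpart. Thus $\nu_n(\cdot,\tau)$ is $(R+1)$-Lipschitz and $W_k$ is $R$-Lipschitz. Since $\nu_n(0,\tau)=0$, the functions $\nu_n$ converge uniformly on bounded sets to a continuous function $\nu$.

For $\beta=\beta_0(\tau)+\Delta$, independence of $x$ and $\varepsilon$ yields
\begin{equation}\label{D}
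\begin{split}
D(\beta,\tau)&:=\E g_{\beta_0(\tau),\tau}-\E g_{\beta,\tau}\\
&=\E\int_0^{x^\top\Delta}\one(s+q(\tau)+v>0)\{F(q(\tau)+v)-\tau\}\,dv .
\end{split}
\end{equation}
The integrand is nonnegative for $v>0$ and nonpositive for $v<0$, so the inner integral is nonnegative. Put $\bar\beta_n(\tau)=U_n\hat\beta_n(\tau)$ and $\Delta_n(\tau)=\bar\beta_n(\tau)-\beta_0(\tau)$. By \eqref{repar} and \eqref{est}, for all $\beta\in U_n\B$,
\begin{equation}\label{basic}
\sqrt nD(\bar\beta_n(\tau),\tau)-\nu_n(\bar\beta_n(\tau),\tau)\le\sqrt nD(\beta,\tau)-\nu_n(\beta,\tau)+\sqrt n\kappa_n .
\end{equation}
Also,
\begin{equation}\label{split}
\hat\beta_n(\tau)-\beta_0(\tau)=\Delta_n(\tau)+\{e_d^\top\hat\beta_n(\tau)\}\,\Gamma^\top(\hat\delta_n-\delta_0).
\end{equation}

\subsection{Root-$n$ Consistency of $\LL_n$}\label{B2}

There is $\eta_0\in(0,1)$ such that
\begin{equation}\label{small}
\PP\big(s+q(\tau_*)>\eta_0,\ |x^\top\zeta|>\eta_0\big)\ge\eta_0\qquad\text{whenever }|\zeta|=1 .
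\end{equation}
Otherwise compactness of the sphere and Fatou's lemma would give a unit vector $\zeta$ with $\zeta^\top A(\tau_*)\zeta=0$. Put
\[
M=1+\diam\B,\qquad c=\frac{\eta_0^2}{2M},\qquad H=\frac{R+2}{c},\qquad h_n=\frac H{\sqrt n}.
\]

\begin{lemma}\label{l:env}
For all large $n$ and all $\tau\in\T$,
\[
|\Delta_n(\tau)|\le\sqrt n\kappa_n+c^{-1}\{q(\tau+h_n)-q(\tau-h_n)\}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_n(\tau)$, so that $|\Delta|\le M$, and suppose that $|\Delta|>\sqrt n\kappa_n$. The function
\[
\omega(v)=\min\{F(q(\tau)+v)-\tau,\ \tau-F(q(\tau)-v)\},\qquad v>0,
\]
is nonnegative and nondecreasing. Let $l=\eta_0|\Delta|/M$. On the event in \eqref{small} with $\zeta=\Delta/|\Delta|$, the range of integration in \eqref{D} covers $[0,l]$ or $[-l,0]$, and the indicator equals one there. Hence
\[
D(\bar\beta_n(\tau),\tau)\ge\eta_0\,\frac l2\,\omega\Big(\frac l2\Big)\ge c|\Delta|\,\omega(c|\Delta|).
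\]
By \eqref{basic} with $\beta=\beta_0(\tau)$, the left side is less than $(R+2)|\Delta|/\sqrt n$. Therefore $\omega(c|\Delta|)<h_n$. By the definition of $q$, either $q(\tau)+c|\Delta|<q(\tau+h_n)$ or $q(\tau)-c|\Delta|\ge q(\tau-h_n)$. Both alternatives give the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:rate}}]
Integration of Lemma \ref{l:env} gives
\[
\sqrt n\int_\T|\Delta_n|\,d\tau\le n\kappa_n+2Hc^{-1}\{q(\tau^*+h_n)-q(\tau_*-h_n)\}.
\]
With \eqref{split} and the boundedness of $\B$, it follows that almost surely
\begin{equation}\label{Mn}
\limsup_{n\to\infty}\sqrt n\int_\T|\hat\beta_n(\tau)-\beta_0(\tau)|\,d\tau\le C(1+R).
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Asymptotic Distribution of $\LL_n$}\label{B3}

\begin{lemma}\label{l:gap}
For $\beta\in K_k$,
\begin{equation}\label{sharp}
m(\beta)-m(\beta_k^-)\ge c|\beta-\beta_k^-|,\qquad m(\beta_k^+)-m(\beta)\ge c|\beta-\beta_k^+| .
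\end{equation}
Almost surely, $\beta_k(u)$ is unique for almost every $u$, it equals $\beta_k^\pm$ for $\pm u>R/c$, and $|\Xi_k|\le2Rc^{-2}(b_k-a_k)$.
\end{lemma}

\begin{proof}
The difference $(x^\top\beta)_+-(x^\top\beta_k^-)_+$ is nonnegative, and it equals $|x^\top(\beta-\beta_k^-)|$ when $s+q(\tau_*)>0$. So \eqref{small} gives the first inequality in \eqref{sharp}, and the second is proved in the same way. Since $W_k$ is $R$-Lipschitz, $\beta_k(u)=\beta_k^\pm$ for $\pm u>R/c$. Since $m(\beta_k^+)-m(\beta_k^-)\le b_k-a_k$, we also have $|\beta-\beta_k^\pm|\le(b_k-a_k)/c$ on $K_k$, which bounds $\Xi_k$.

For uniqueness, replace $u$ by an independent standard normal variable. For distinct $\beta,\tilde\beta\in K_k$, the function $g=(x^\top\beta)_+-(x^\top\tilde\beta)_+$ is not almost surely zero, by \eqref{small}. The corresponding increment of the objective has variance at least $(\E g)^2+c_k\Var g>0$. Now apply Lemma \ref{l:KP} and Fubini's theorem.
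\end{proof}

Theorem \ref{t:limit} is the case $I'=I$ of the next lemma, which holds for every $F$.

\begin{lemma}\label{l:approx}
Under Assumptions \ref{a:dep}--\ref{a:nd}, if $J$ vanishes outside a compact interval $I'\subset I$, then almost surely
\[
\limsup_{n\to\infty}\big|\sqrt n(\LL_n-\LL_0)-Y(J)\big|\le2Hc^{-1}\|J\|_\infty\,\mu_{sc}(I').
\]
\end{lemma}

\begin{proof}
\textbf{First step: regular levels.} We show that, for almost every $\tau\in I$,
\begin{equation}\label{pointwise}
\sqrt n\Delta_n(\tau)\to\Lambda(\tau):=q'(\tau)A(\tau)^{-1}Z(\tau).
\end{equation}
Let $q$ be differentiable at $\tau$. By Lemma \ref{l:env}, $\limsup\sqrt n|\Delta_n(\tau)|\le2Hq'(\tau)/c$, which settles the case $q'(\tau)=0$.

If $q'(\tau)>0$, then inversion gives $F(q(\tau))=\tau$ and $F(q(\tau)+t)=\tau+t/q'(\tau)+o(t)$. In particular $\PP(\varepsilon=q(\tau))=0$, and $q$ is injective on the set of such levels. After discarding countably many of them, we may assume that $\PP(s+q(\tau)=0)=0$. The ratio $|F(q(\tau)+t)-\tau|/|t|$ is bounded, so dominated convergence in \eqref{D} gives
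\[
nD(\beta_0(\tau)+v/\sqrt n,\tau)\to\frac{v^\top A(\tau)v}{2q'(\tau)}
\]
locally uniformly in $v$. The two null probabilities make the functions indexing $Z(\beta,\beta,\tau)$ continuous in $L^2$ at $\beta=\beta_0(\tau)$. Thus \eqref{ftc1} gives, again locally uniformly,
\[
\sqrt n\{\nu_n(\beta_0(\tau)+v/\sqrt n,\tau)-\nu_n(\beta_0(\tau),\tau)\}\to v^\top Z(\tau).
\]
Multiply \eqref{basic} by $\sqrt n$. Every cluster point of the bounded sequence $\sqrt n\Delta_n(\tau)$ then minimizes $v^\top A(\tau)v/\{2q'(\tau)\}-v^\top Z(\tau)$, and \eqref{pointwise} follows.

\medskip
\textbf{Second step: gap levels.} The function $F-\tau_k$ is negative to the left of $a_k$, zero on $[a_k,b_k)$ and positive to the right of $b_k$. By \eqref{D}, the zero set of the continuous function $D(\cdot,\tau_k)$ is therefore $K_k$. For $\beta\in K_k$, almost surely,
\[
g_{\beta,\tau_k}-g_{\beta_k^-,\tau_k}=\{(x^\top\beta)_+-(x^\top\beta_k^-)_+\}\{\tau_k-\one(\varepsilon\le a_k)\},
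\]
so $\nu(\cdot,\tau_k)-W_k$ is constant on $K_k$.

Fix $u\ne0$ for which $\beta_k(u)$ is unique. Put $\tau=\tau_k+u/\sqrt n$ and $\bar\beta_n=\bar\beta_n(\tau)$. Since $\E g_{\beta,\tau}=\E g_{\beta,\tau_k}+u\,m(\beta)/\sqrt n$, inequality \eqref{basic} gives, for each $\beta\in K_k$,
\[
u\,m(\bar\beta_n)+\nu(\bar\beta_n,\tau_k)\ge\sqrt nD(\bar\beta_n,\tau_k)+u\,m(\beta)+\nu(\beta,\tau_k)-o(1).
\]
The left side is bounded, so all cluster points of $\bar\beta_n$ lie in $K_k$. Dropping the nonnegative term $\sqrt nD$ shows that they solve \eqref{path}. Hence $\bar\beta_n\to\beta_k(u)$, while $\beta_0(\tau)\to\beta_k^\pm$ according to the sign of $u$. As $H>R/c$, bounded convergence and Assumption \ref{a:J} give
\begin{equation}\label{window}
\sqrt n\int_{\tau_k-h_n}^{\tau_k+h_n}J(\tau)\Delta_n(\tau)\,d\tau\to J(\tau_k)\,\Xi_k .
\end{equation}

\medskip
\textbf{Third step: the remaining levels.} Fix $k_0$, and remove from $I'$ the windows $[\tau_k-h_n,\tau_k+h_n]$, $k\le k_0$, which are eventually disjoint. Let $\mu$ be the sum of $\mu_{sc}$ and the atoms in \eqref{leb} with $k>k_0$. Outside the windows, Lemma \ref{l:env} gives $\sqrt n|\Delta_n|\le G_{1n}+G_{2n}$, where
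\[
G_{1n}(\tau)=n\kappa_n+\frac{\sqrt n}c\int_{\tau-h_n}^{\tau+h_n}q'(t)\,dt,\qquad G_{2n}(\tau)=\frac{\sqrt n}c\,\mu([\tau-h_n,\tau+h_n]).
\]
Consequently, outside the windows,
\[
|\sqrt n\Delta_n-\Lambda|\le\min\big\{|\sqrt n\Delta_n-\Lambda|,\ G_{1n}+|\Lambda|\big\}+G_{2n}.
\]
The minimum tends to zero almost everywhere by \eqref{pointwise}. It is uniformly integrable, because $G_{1n}$ converges in $L^1(I')$ and $\Lambda$ is integrable. So its integral tends to zero. By Fubini's theorem, $\limsup\int_{I'}G_{2n}\le2H\mu(I')/c$. The integral of $|\Lambda|$ over the windows tends to zero. Adding \eqref{window} for $k\le k_0$ and then letting $k_0\to\infty$, we obtain
\[
\limsup_{n\to\infty}\Big|\sqrt n\int J\Delta_n-\int J\Lambda-\sum_kJ(\tau_k)\Xi_k\Big|\le2Hc^{-1}\|J\|_\infty\,\mu_{sc}(I').
\]

\medskip
\textbf{Fourth step: the first stage.} By \eqref{split},
\[
\sqrt n(\LL_n-\LL_0)=\sqrt n\int J\Delta_n+(e_d^\top\LL_n)\,\Gamma^\top\sqrt n(\hat\delta_n-\delta_0).
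\]
By \eqref{Mn}, $e_d^\top\LL_n\to\rho_{10}\int J$, which completes the proof.
\end{proof}

\subsection{Failure of Asymptotic Normality}\label{B4}

Fix a gap and omit the index $k$ from $a,b,K,W,\Xi,\beta^\pm$ and $\beta(u)$. Constants may depend on the gap, except in \eqref{X1}. Interiors and balls in $\X$ are relative to the hyperplane $\{x:e_1^\top x=1\}$, on which $s=x^\top\beta_0$ is an affine function.

By Assumptions \ref{a:id} and \ref{a:cens}, $\X$ has nonempty interior, and $s$ maps this interior onto an open interval containing $[-b,-a]$. By continuity, the inequalities defining $K$ hold at every point of $\X$. Let $\Pi=\operatorname{span}(\beta_0,e_1)$, the plane of those $\beta$ for which $x^\top\beta$ is an affine function of $s$.

The proof has two branches. If $K\not\subset\Pi$, we show that a linear functional of $\Xi$ has an atom. If $K\subset\Pi$, we show that a linear functional of $\Xi$ dominates two different centred normal variables.

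\begin{lemma}\label{l:supp}
Let $\psi(\beta)=\E[\chi(x)(x^\top\beta)_+]+\zeta^\top\beta$, with $\chi$ bounded and $\zeta\in\R^d$. For every $\eta>0$, the function $W-\psi$ is $\eta$-Lipschitz on $K$ with positive probability.
\end{lemma}

\begin{proof}
Take a ball $B_0\subset\X\cap\{s>-a\}$. The matrix $A_0=\E[xx^\top\one_{B_0}]$ is invertible, and $(x^\top\beta)_+=x^\top\beta$ on $B_0$ for $\beta\in K$. Adding $\zeta^\top A_0^{-1}x\one_{B_0}$ to $\chi$, we may take $\zeta=0$. The set $\{s<-b\}$ has positive probability, and $(x^\top\beta)_+=0$ there for $\beta\in K$. Changing $\chi$ on this set, we may also assume that $\E\chi=0$.

Let $g$ be a linear combination of coordinates of the functions $x\one(x^\top\beta>0)$, $\beta\in\R^d$. Assumption \ref{a:nd} gives
\[
(\E[\chi g])^2\le\Var\chi\,\Var g\le C\Var\G\big[g\{\tau_k-\one(\varepsilon\le a)\}\big].
\]
By the Riesz representation theorem, $\beta\mapsto\E[\chi x\one(x^\top\beta>0)]$ belongs to the reproducing kernel Hilbert space of the tight process $Z(\cdot,\beta^-,\tau_k)$. By Lemma \ref{l:VZ}, the process is uniformly within $\eta$ of this function with positive probability. Integration along segments, as in \eqref{ftc2}, proves the claim.
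\end{proof}

\begin{lemma}\label{l:atom}
If $K\not\subset\Pi$, there is a vector $\zeta\perp\Pi$ with $0<\PP(\zeta^\top\Xi=0)<1$.
\end{lemma}

\begin{proof}
Let $K^e=K\cap(\R\beta^-\cup\R\beta^+)$, a closed subset of $\Pi$.

\medskip
\textbf{First step: distance to $K^e$.} Choose interior points $x^-,x^+$ of $\X$ with $s=-a$ and $s=-b$, respectively. Let $O^-$ and $O^+$ be small discs centred at these points, lying in the interior of $\X$ and in the respective level sets of $s$. For $\beta\in K$ we have $x^\top\beta\ge0$ on $O^-$, by continuity from $\{s>-a\}$, and $x^\top\beta\le0$ on $O^+$. Put
\[
p^-(\beta)=(x^-)^\top\beta\ge0,\qquad p^+(\beta)=-(x^+)^\top\beta\ge0 .
\]
We claim that
\begin{equation}\label{errbound}
\dist(\beta,K^e)\le C\min\{p^-(\beta),p^+(\beta)\},\qquad\beta\in K .
\end{equation}
An affine function of one sign on a disc is bounded in absolute value by twice its absolute value at the centre. So $|x^\top\beta|\le2p^\pm(\beta)$ on $O^\pm$. The disc $O^\pm$ spans the orthogonal complement of $\beta^\pm$ in $\R^d$. Hence, for each sign, there is $\lambda\in\R$ with
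\begin{equation}\label{lambda}
|\beta-\lambda\beta^\pm|\le Cp^\pm(\beta).
\end{equation}
It remains to arrange that $\lambda\beta^\pm\in K$. Let $N$ be the linear space of vectors $\Delta$ for which $x^\top\Delta$ is bounded on $\X\cap\{s>-a\}$. Note that $\beta-\beta^\pm\in N$.

If $\bar s=\infty$, then $\beta^\pm\notin N$ and $|\lambda-1|\dist(\beta^\pm,N)\le|\beta-\lambda\beta^\pm|$. So \eqref{lambda} holds with $\lambda=1$ and a larger $C$.

If $\bar s<\infty$, then $K\subset N$. Choose points $x^{(j)}\in\X$ along which $s\to\bar s$ and $v(\Delta)=\lim_j(x^{(j)})^\top\Delta$ exists for all $\Delta$ in the finite-dimensional space $N$. The functional $v$ is linear, and
\[
0<\bar s+a=v(\beta^-)\le v(\beta)\le v(\beta^+)=\bar s+b .
\]
Applying $v$ to $\beta-\lambda\beta^\pm$ shows that \eqref{lambda} holds with $\lambda=v(\beta)/v(\beta^\pm)$ and a larger $C$. For this $\lambda$, the function $\lambda x^\top\beta^\pm$ has the form
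\begin{equation}\label{lines}
v_0\,\frac{s+t}{\bar s+t},\qquad a\le t\le b,\quad\bar s+a\le v_0\le\bar s+b .
\end{equation}
Every function \eqref{lines} corresponds to a point of $K$. Indeed, it is nonpositive for $s\le-b$, and comparison at the endpoints shows that it is at most $s+b$ on $[-b,\bar s]$ and at least $s+a$ on $[-a,\bar s]$. This proves \eqref{errbound}.

\medskip
\textbf{Second step: a penalty produced by censoring.} Let $B_1\subset\X$ be a small ball about $(x^-+x^+)/2$. Write each $x\in B_1$ as $x=\theta x^-+(1-\theta)\check x$, where $\theta=\theta(x)=(s+b)/(b-a)$. Then $\check x$ lies in the level set $\{s=-b\}$. If $B_1$ is small enough, then $1/3\le\theta\le2/3$, and $\check x$ lies in the disc concentric with $O^+$ of half its radius. The latter gives $-\check x^\top\beta\ge p^+(\beta)/2$ for $\beta\in K$. Moreover,
\[
(x^\top\beta)_+-\theta p^-(\beta)=-\min\big\{\theta p^-(\beta),\ -(1-\theta)\check x^\top\beta\big\}.
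\]
Let $\psi(\beta)$ be the conditional expectation of the left side given $x\in B_1$. This function has the form required in Lemma \ref{l:supp}. It vanishes on $K^e$ and is at most $-\min(p^-,p^+)/6$ on $K$. By \eqref{errbound}, there is $c'>0$ with
\begin{equation}\label{pen}
\psi(\beta)\le-c'\dist(\beta,K^e),\qquad\beta\in K .
\end{equation}

\medskip
\textbf{Third step: $\Xi\in\Pi$ with positive probability.} Suppose that $W-\psi$ is $\eta$-Lipschitz on $K$, where $\eta(1+\E|x|/c)<c'$. If $\pm u>\eta/c$, then \eqref{sharp} and $\psi\le0=\psi(\beta^\pm)$ give $\beta(u)=\beta^\pm$. If $|u|\le\eta/c$, then $um+W-\psi$ has Lipschitz constant less than $c'$. By \eqref{pen}, any point outside $K^e$ is then strictly worse than its nearest point in $K^e$. Thus $\beta(u)\in\Pi$ for all $u$, and $\Xi\in\Pi$. By Lemma \ref{l:supp}, $\PP(\Xi\in\Pi)>0$.

\medskip
\textbf{Fourth step: $\Xi\notin\Pi$ with positive probability.} Since $K\not\subset\Pi$, there is $\zeta\perp\Pi$ with $\max_{\beta\in K}\zeta^\top\beta=1$. Suppose that $W(\beta)-\zeta^\top\beta$ is $\eta$-Lipschitz on $K$, with $\eta\le1$ and $\eta\diam K\le1/4$. The function $um$ is maximized at $\beta^-$ or $\beta^+$, and comparison with that point gives $\zeta^\top\beta(u)\ge-\eta\diam K$ for all $u$. Comparison with a maximizer of $\zeta^\top\beta$ gives $\zeta^\top\beta(u)\ge1/2$ for $|u|\le u_0:=1/(4\E|x|\diam K)$. Finally, $\zeta^\top\beta(u)=0$ for $|u|>(|\zeta|+1)/c$, by \eqref{sharp}. Therefore
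\[
\zeta^\top\Xi=\int_\R\zeta^\top\beta(u)\,du\ge u_0-2\eta c^{-1}(|\zeta|+1)\diam K,
\]
which is positive for small $\eta$. By Lemma \ref{l:supp}, $\PP(\zeta^\top\Xi>0)>0$. Together with the third step, this proves the lemma.
\end{proof}

For $\beta\in\Pi$, let $v(\beta)$ be the value at $s=\bar s$ of the affine function of $s$ given by $x^\top\beta$, if $\bar s<\infty$. Let $v(\beta)=e_1^\top\beta$ if $\bar s=\infty$.

\begin{lemma}\label{l:plane}
If $K\subset\Pi$, there are finite linear combinations $N_1,N_2$ of values of $W$ such that $v(\Xi)\ge\max(N_1,N_2)$ and $\Var(N_1-N_2)>0$. Moreover, with $C$ independent of the gap,
\begin{equation}\label{X1}
|N_1|\le CR(b-a).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1: $\bar s<\infty$.} For $\beta\in K$, the affine function $x^\top\beta$ of $s$ is nonpositive at $-b$, nonnegative at $-a$, and lies in $[\bar s+a,\bar s+b]$ at $\bar s$. So $K$ consists exactly of the functions \eqref{lines}. As $m$ and $W$ are positively homogeneous, the objective in \eqref{path} equals
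\[
v_0\,\frac{u\,m(\beta^t)+W(\beta^t)}{\bar s+t}.
\]
Let $V=\max_{a\le t\le b}W(\beta^t)/m(\beta^t)$. The maximum of the fraction over $t$ is positive if $u>-V$ and negative if $u<-V$. Hence $v(\beta(u))=\bar s+b$ in the first case and $\bar s+a$ in the second. By \eqref{Xi},
\[
v(\Xi)=(b-a)V,
\]
which proves \eqref{maxformula}. Take $N_1=(b-a)W(\beta^a)/m(\beta^a)$ and $N_2=(b-a)W(\beta^b)/m(\beta^b)$. The function $(s+a)_+/m(\beta^a)-(s+b)_+/m(\beta^b)$ vanishes for $s<-b$ and is negative for $-b<s<-a$. So Assumption \ref{a:nd} gives $\Var(N_1-N_2)>0$. The bound \eqref{X1} follows from $m(\beta^a)\ge m(\beta_0(\tau_*))>0$.

\medskip
\textbf{Case 2: $\bar s=\infty$.} Now $K=\{\beta^t:a\le t\le b\}$. The function $t\mapsto m(\beta^t)$ is increasing, bi-Lipschitz and strictly convex on $[a,b]$. Let $\varphi$ be its concave inverse, put $f(l)=W(\beta^{\varphi(l)})$, and let $\hat f$ be the least concave majorant of $f$.

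The maximizer $l(u)$ of $ul+f(l)$ also maximizes $ul+\hat f(l)$. Therefore, wherever $\hat f$ is differentiable, $l(u)>l$ if $u>-\hat f'(l)$, and $l(u)<l$ if $u<-\hat f'(l)$. By Fubini's theorem,
\[
v(\Xi)=\int_\R\int_{m(\beta^a)}^{m(\beta^b)}\varphi'(l)\{\one(l(u)>l)-\one(u>0)\}\,dl\,du=\int\varphi'\hat f'\,dl .
\]
Take a partition $a=t_0<\dots<t_j=b$, and let $\tilde f$ interpolate $f$ linearly between the points $m(\beta^{t_i})$. Then $\tilde f\le\hat f$, with equality at both ends. Integration by parts gives $\int\varphi'(\hat f-\tilde f)'\,dl=\int(\hat f-\tilde f)\,d(-\varphi')\ge0$. Thus
\[
v(\Xi)\ge\sum_{i=1}^j(t_i-t_{i-1})\frac{W(\beta^{t_i})-W(\beta^{t_{i-1}})}{m(\beta^{t_i})-m(\beta^{t_{i-1}})} .
\]
Let $N_1$ and $N_2$ be these sums for the partitions $\{a,b\}$ and $\{a,t,b\}$, where $t=(a+b)/2$. Their difference is $\G[g\{\tau_k-\one(\varepsilon\le a)\}]$ for a function $g$ of $s$ that vanishes for $s<-b$. On $-b<s<-t$ it equals
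\[
(s+b)\Big\{\frac{b-a}{m(\beta^b)-m(\beta^a)}-\frac{b-t}{m(\beta^b)-m(\beta^t)}\Big\},
\]
which is nonzero by strict convexity. So $\Var(N_1-N_2)>0$. The bound \eqref{X1} follows from \eqref{sharp}.
\end{proof}

\begin{lemma}\label{l:max}
Let $(N_1,N_2)$ be centred and jointly normal with $\Var(N_1-N_2)>0$. If $N_0\ge\max(N_1,N_2)$ almost surely, then $\E N_0>0$ and $N_0$ is not normal.
\end{lemma}

\begin{proof}
We have $\E N_0\ge\frac12\E|N_1-N_2|>0$. If one normal variable dominates another, their quantile functions are ordered on all of $(0,1)$, so their variances are equal. If $N_0$ were normal, then $N_1$, $N_2$ and $(N_1+N_2)/2$ would all have the same variance. The parallelogram law would give $\Var(N_1-N_2)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:normal}}]
Part (i) follows from Lemma \ref{l:atom} if $K_k\not\subset\Pi$, and from Lemmas \ref{l:plane} and \ref{l:max} otherwise.

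For (ii), write $Y_n(J)=\sqrt n(\LL_n-\LL_0)$. This is linear in $J$, and \eqref{Mn} bounds the upper limit of its operator norm by $C(1+R)$. Since $\mathcal J$ is separable, a diagonal argument gives a subsequence along which all finite-dimensional distributions converge. The limit process $\tilde Y$ is linear in $J$, and for each $p\ge1$ its $L^p$ norm at $J$ is at most a constant times $\|J\|_\infty$. The set
\[
\mathcal N=\{J\in\mathcal J:\tilde Y(J)\text{ is normal}\}
\]
is therefore closed, and it contains every $J$ for which $Y_n(J)$ has a normal limit.

Suppose that $\mathcal N$ has an interior point $J_0$. For $J\in\mathcal J$ and $\zeta\in\R^d$, each cumulant of order at least three of $\zeta^\top\tilde Y(J_0+tJ)$ is a polynomial in $t$ that vanishes near zero. Its top coefficient, which is the corresponding cumulant of $\zeta^\top\tilde Y(J)$, must vanish. A normal law is determined by its moments, so $\mathcal N=\mathcal J$.

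Now let $J_j\in\mathcal J$ be tent functions of height one at a gap level $\tau_k$ in the interior of $I$, with supports $I_j$ shrinking to $\{\tau_k\}$. By \eqref{Y} and Lemma \ref{l:gap}, $Y(J_j)\to\Xi_k$ almost surely. By Lemma \ref{l:approx}, the bounded Lipschitz distance between the laws of $\tilde Y(J_j)$ and $Y(J_j)$ is at most $C\mu_{sc}(I_j)$, which tends to zero. So $\Xi_k$ is a weak limit of normal vectors, and hence normal. This contradicts (i).

Part (iii) follows from (ii) and Theorem \ref{t:limit}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:bias}}]
If $d=2$, then $\Pi=\R^2$. If $\X=\{1\}\times\R^{d-1}$ and $\beta\in K_k$, then the affine function $x^\top(\beta-\beta_0)$ is bounded on a half-space, so it is constant. In both cases $K_k\subset\Pi$ for every $k$, and $v(\beta)=x^{*\top}\beta$.

In the expression \eqref{Y} for $x^{*\top}Y(J)$, replace each $x^{*\top}\Xi_k$ by its lower bound $N_1$ from Lemma \ref{l:plane}. The series converges by \eqref{X1}. Since $J\ge0$, the result is a centred normal lower bound for $x^{*\top}Y(J)$. A second bound is obtained by using $N_2$ instead at one index with $J(\tau_k)>0$. The two bounds are jointly normal, and their difference has positive variance. Lemma \ref{l:max} completes the proof.
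\end{proof}

\subsection{Restoring Asymptotic Normality}\label{B5}

\begin{proof}[\textbf{Proof of Corollary \ref{c:jitter}}]
The new responses equal $(s_i+\varepsilon_i-V_i)_+$, so \eqref{model} and Assumption \ref{a:dep} hold with errors $\varepsilon_i-V_i$. If $V_i$ has mean $h$, these errors have the density
\[
f_h(t)=h^{-1}\E\big[e^{-(\varepsilon-t)/h}\one(\varepsilon>t)\big].
\]
Let $t^*$ be their $\tau^*$-quantile. Then $\PP(\varepsilon>t^*)\ge1-\tau^*>0$, so $f_h(t)\ge e^{-(t^*-t)/h}f_h(t^*)>0$ for all $t\le t^*$. Hence their quantile function is Lipschitz on $\T$. There are no gap levels and no singular part, so Assumptions \ref{a:J} and \ref{a:nd} are vacuous, and Theorem \ref{t:limit} gives a centred normal limit.
\end{proof}

\end{document}
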